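\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\relu}{\operatorname{Relu}}

\title{Sketching and Neural Networks, Without Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Lazic, Singer and Talwar showed that a polynomial with $s$ monomials
of degree $p$ can be evaluated on a $k$-sparse binary vector, with probability
$1-\delta$, by a layer of $s$ rectified linear units that sees only a sketch of
size $O(k\log(ps/\delta))$. Their proof first recovers every relevant
coordinate from the sketch. We give a one-paragraph proof that has no recovery
stage and uses no lemmas. It rests on two observations: a monomial that equals
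one is never misread, and a monomial that equals zero needs only one witness.
The same paragraph removes the degree from the sketch size, which becomes
$O(k\log(s/\delta))$.
\end{abstract}

\section{Introduction}

When inputs are long, sparse binary vectors, it is attractive to hash them to a
short sketch and let a neural network work on the sketch alone. Daniely et
al.~\cite{DLST16} showed that little expressive power is lost in doing so.
Their main result, Theorem~6.1 of~\cite{DLST16}, concerns polynomials
\begin{equation}\label{eq:g}
g(\x)=\sum_{j=1}^{s} w_j\prod_{i\in A_j}x_i\,,
\qquad w_j\in\R,\quad A_j\subseteq[d],
\end{equation}
on vectors $\x\in\{0,1\}^d$ with at most $k$ ones. It says that
$t=\log(|\bigcup_j A_j|/\delta)$ hash tables, each of size $m=ek$, suffice for
a network with $s$ rectified linear units (ReLUs) to output exactly $g(\x)$
with probability $1-\delta$. The hidden weights are zeros and ones, and at most
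$t\sum_j|A_j|$ of them are ones.

Their proof, the simplest one we know of, goes through sparse recovery. It
defines a decoder for a single coordinate and bounds its error by the count-min
analysis. It then requires all relevant coordinates to be decoded correctly,
merges the decoders of the variables of each monomial into one conjunction, and
realizes that conjunction by a ReLU. Each step is elementary, but one may ask:
\emph{must the coordinates be recovered at all?}

They need not be. We sketch each monomial just as we sketch the input, and
compare the two sketches by set inclusion. Sketching preserves inclusion, so a
monomial that equals one needs no analysis. For a monomial that equals zero, we
follow one absent variable and ignore the others, which may well be misread.

This note contains the following.
\begin{itemize}
\item A direct proof of the main theorem of~\cite{DLST16}, for the same hash
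families and with the same constants and bounds on the weights
(Section~\ref{sec:poly}). It replaces $|\bigcup_jA_j|$ by
$\min\{s,|\bigcup_jA_j|\}$, so the sketch size no longer depends on the degree.
\item A similarly short treatment of their deterministic sketch
(Section~\ref{sec:det}).
\item A clarification of the statement. Theorem~6.1 of~\cite{DLST16} is derived
there for the Boolean sketch $BSk$, but its displayed formula names the linear
sketch $Sk$. We prove it for $BSk$, and show that it is false for $Sk$
(Section~\ref{sec:lb}). It does hold for $Sk$ when min gates replace the ReLUs
(Appendix~\ref{app:general}).
\end{itemize}
The proof of the main theorem uses nothing from the sections that follow it.

\section{Related Work}

\paragraph{Sketching.} The closest work is that of Daniely et
al.~\cite{DLST16}, and both the sketch and the network analyzed here are
theirs. Their workshop version~\cite{DLST17} announces the same logarithmic
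dependence on the degree. The Boolean sketch is a partitioned Bloom
filter~\cite{Bloom70}, and the linear one is the count-min sketch of Cormode
and Muthukrishnan~\cite{CM05}. The collision estimate $(k/m)^t$ is the standard
one for these structures, and is common to our proof and that of~\cite{DLST16}.

\paragraph{Superimposed Codes.} Mooers~\cite{Mooers51} answered conjunctive
queries by testing whether the code of the query is contained in the code of a
record; see also Kautz and Singleton~\cite{KS64}. Ishikawa et al.~\cite{IKO93}
apply this test to set inclusion queries in databases. It is folklore in that
area that the test has no false negatives, and that one absent term suffices to
reject a record. We take this viewpoint from there. Our contribution is to
observe that it can replace the recovery stage of~\cite{DLST16}, and that it
gives a better bound.

\paragraph{Computation in Superposition.} H\"anni et al.~\cite{HMVC24} and
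Adler and Shavit~\cite{AS24} study networks that compute conjunctions of
compressed sparse features. Li et al.~\cite{Li26} determine sharp dimension
thresholds for reading Boolean gates from a Gaussian sketch. Their
Proposition~H.7 reads a pairwise conjunction from a deterministic code by
adding two polynomial values, and Section~\ref{sec:det} uses the same device.

\paragraph{Compressive Sensing.} Bamberger et al.~\cite{BHK23} show that one
hidden ReLU layer cannot recover all sparse real vectors from few linear
measurements. The obstruction in Section~\ref{sec:lb} is similar in spirit, but
concerns binary inputs and a single unit.

\section{Notation}

We follow~\cite{DLST16}. The set of vectors in $\{0,1\}^d$ with at most $k$
ones is $B_{d,k}$, and $\e_1,\ldots,\e_d$ is the standard basis. Logarithms are
natural, and $\relu(a)=\max\{0,a\}$. A network in $\N_s(\relu)$ applies $\relu$
to $s$ affine functions of its input and outputs a linear combination of the
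results. For $g$ as in~\eqref{eq:g}, we put
\[
n=\min\Big\{s,\ \Big|\bigcup_{j=1}^s A_j\Big|\Big\}.
\]

\section{Sketching}

Let $h_1,\ldots,h_t:[d]\to[m]$ be independent random hash functions with
\begin{equation}\label{eq:hash}
\Pr[h_r(i)=h_r(i')]\le 1/m\qquad\text{for all $r$ and all $i\ne i'$.}
\end{equation}
Every pairwise independent family satisfies~\eqref{eq:hash}. In an $m\times t$
table, a set $A\subseteq[d]$ marks the cells
\[
T(A)=\{(h_r(i),r): i\in A,\ r\in[t]\}.
\]
The Boolean sketch $BSk(\x)\in\{0,1\}^{m\times t}$ of a binary vector with
support $S$ is the indicator of $T(S)$. In other words, cell $(l,r)$ holds the
OR of the $x_i$ with $h_r(i)=l$. The linear sketch $Sk(\x)$ holds their sum
instead.

As in the construction of~\cite{DLST16}, a network may depend on the hash
functions but not on $\x$. The former dependence cannot be avoided, since under
pairwise independent hashing $BSk(\e_1)$ and $BSk(\e_2)$ have the same
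distribution.

\section{Representing Polynomials}\label{sec:poly}

Each monomial gets one hidden unit, whose weight vector is the sketch of that
monomial's set of variables. This gives the following network in $\N_s(\relu)$:
\begin{equation}\label{eq:net}
N(Y)=\sum_{j=1}^s w_j\,\relu\Big(1-|T(A_j)|+\sum_{c\in T(A_j)}Y_c\Big).
\end{equation}

\begin{thm}\label{thm:main}
For every polynomial $g$ as in~\eqref{eq:g} and every $\x\in B_{d,k}$,
\[
\Pr\big[N(BSk(\x))\ne g(\x)\big]\le n\,(k/m)^t .
\]
This is at most $\delta$ when $m\ge ek$ and $t\ge\log(n/\delta)$. The weights
entering the $j$th hidden unit lie in $\{0,1\}$, and at most $t|A_j|$ of them
are non-zero.
\end{thm}

\begin{proof}
The claim about the weights holds because $|T(A_j)|\le t|A_j|$. Let $S$ be the
support of $\x$. Unit $j$ outputs $\relu(1-|T(A_j)\setminus T(S)|)$, which is
$1$ if $T(A_j)\subseteq T(S)$ and $0$ otherwise. If $A_j\subseteq S$, the unit
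and its monomial are therefore both $1$. If not, the monomial is $0$, and we
call $i=\min(A_j\setminus S)$ its \emph{witness}; this choice does not depend
on the hash functions. The unit is then also $0$, unless
\[
h_r(i)\in h_r(S)\qquad\text{for every } r\in[t].
\]
These $t$ events are independent, and by~\eqref{eq:hash} each has probability
at most $|S|/m\le k/m$. A union bound over the at most $n$ distinct witnesses
completes the proof.
\end{proof}

Theorem~\ref{thm:main} gives every clause of Theorem~6.1 of~\cite{DLST16}.
Since $n\le|\bigcup_jA_j|$, their choice $t=\log(|\bigcup_jA_j|/\delta)$ is
admissible, and there are at most $t\sum_j|A_j|$ non-zero hidden weights in
total. In degree $p$, the choice $t=\log(ps/\delta)$ is admissible, and each
unit has at most $pt$ non-zero weights. Taking each $A_j$ to be a singleton
gives their Theorem~5.1 on sparse linear functions. Beyond these statements,
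$n\le s$ shows that a sketch of
\[
\lceil ek\rceil\cdot\lceil\log(s/\delta)\rceil
\]
bits suffices in every degree. By averaging, for any distribution on $B_{d,k}$,
some fixed choice of hash functions makes the network exact on a $1-\delta$
fraction of the inputs.

No recovery argument is implicit in the proof, because at this sketch size the
coordinate decoders of~\cite{DLST16} can fail. Those decoders declare $x_i=1$
when $T(\{i\})\subseteq T(S)$. Take $s=1$, let $A_1$ and $S$ be disjoint sets
of size $k$, and use fully random hash functions with $m=\lceil ek\rceil$ and
$t=\lceil\log(1/\delta)\rceil$. Fix $\delta$ and let $k\to\infty$. The occupied
fraction of each column tends in probability to $1-e^{-1/e}>1/4$. Given a
sketch in which all these fractions exceed $1/4$, each $i\in A_1$ is misread
independently with probability at least $4^{-t}$. Hence all of $A_1$ is decoded
correctly with probability at most $(1-4^{-t})^k+o(1)$, which tends to $0$. The
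network is nevertheless right with probability at least $1-\delta$.

\section{Deterministic Sketching}\label{sec:det}

Each unit in~\eqref{eq:net} computes $\relu(1-v)$, where $v$ is a non-negative
integer that counts violations. Units of this form also handle the
deterministic sketch $DSk(\x)\in\R^{2k+1}$ of~\cite{DLST16}. For
$\x\in B_{d,k}$ with support $S$, this sketch is the coefficient vector of
\[
p_\x(z)=1-(k+1)\prod_{a\in S}(z-a)^2 .
\]

\begin{thm}[Corollary 7.5 of~\cite{DLST16}]
For every $g$ as in~\eqref{eq:g}, some network in $\N_s(\relu)$ maps $DSk(\x)$
to $g(\x)$ for all $\x\in B_{d,k}$.
\end{thm}

\begin{proof}
The quantity $v_j=\sum_{i\in A_j}(1-p_\x(i))$ is an affine function of the
sketch. Its $i$th term is a non-negative integer that vanishes exactly when
$i\in S$. Thus $\relu(1-v_j)=\prod_{i\in A_j}x_i$, and we output
$\sum_jw_j\relu(1-v_j)$.
\end{proof}

The decoder of~\cite{DLST16} has no bias, and uses the factor $k+1$ to let one
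negative term outweigh $k$ positive ones. With a bias there is no cancellation
to control, and the factor could be dropped.

\section{Lower Bound for Linear Sketches}\label{sec:lb}

It remains to justify reading $BSk$ for $Sk$ in Theorem~6.1 of~\cite{DLST16}.
Already for $g(\x)=x_i$, no short linear sketch meets the guarantee, even with
arbitrary real weights and an output bias.

\begin{thm}\label{thm:lb}
Let $d,k\ge2$ and $\delta<d^{-3}$, and let $M$ be a random $q\times d$ matrix.
Suppose that for each $i\in[d]$ there is a network $N_i\in\N_1(\relu)$, which
may depend on $M$, such that $\Pr[N_i(M\x)\ne x_i]\le\delta$ for every
$\x\in B_{d,k}$. Then $q\ge d$.
\end{thm}

\begin{proof}
Since $|B_{d,2}|\le d^2$, a union bound gives an outcome in which every $N_i$
is correct on all of $B_{d,2}$. Fix this outcome and an index $i$. Write
$N_i(M\x)=\varphi(\uu^\top\x)$, where $\uu$ lies in the row space of $M$ and
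$\varphi(z)=a+w\relu(z+b)$. The only value that $\varphi$ takes more than once
is $a$. For $l\neq i$, correctness on $\mathbf 0$, $\e_l$, $\e_i$ and
$\e_i+\e_l$ gives
\[
\varphi(0)=\varphi(u_l)=0,\qquad \varphi(u_i)=\varphi(u_i+u_l)=1 .
\]
Thus $u_i\ne0$. Also $u_l=0$, since otherwise both $0$ and $1$ would be taken
twice. So the row space contains $\e_i$ for every $i$, and $M$ has rank $d$.
\end{proof}

For $k=2$, $g(\x)=x_i$ and $\delta=d^{-4}$, the parameters of~\cite{DLST16}
make $Sk$ a linear map into $6\lceil4\log d\rceil$ dimensions. This is less
than $d$ for large $d$, for instance $d=200$. The statement with $Sk$ is
therefore false, and the version with $BSk$ is the one that the argument
of~\cite{DLST16} establishes.

\section{Conclusions}

To evaluate a sparse polynomial from a Boolean sketch, a network need not
recover the variables. It is enough that one absent variable of each vanishing
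monomial is seen to be absent. This reduces the theorem of Daniely et al.\ to a
set inclusion and a collision estimate, and shows that $O(k\log(s/\delta))$
bits suffice in every degree.

\appendix

\section{General Sketches}\label{app:general}

There are two ways to keep the linear sketch in spite of Theorem~\ref{thm:lb}.
The first is to add a ReLU layer, since $BSk(\x)=1-\relu(1-Sk(\x))$ entrywise
for binary $\x$. The second keeps a single hidden layer, with the same binary
weights, and uses the min gates of~\cite[Section~5]{DLST16}. We assume that
every $A_j$ is non-empty, as a constant term can be added at the output. Define
\[
N_{\min}(Y)=\sum_{j=1}^s w_j\min_{c\in T(A_j)}Y_c\,.
\]

\begin{thm}
Let $\x\in\R^d$ be non-negative, with at most $k$ non-zero entries. With
probability at least $1-n(k/m)^t$,
\[
N_{\min}(Sk(\x))=\sum_{j=1}^s w_j\min_{i\in A_j}x_i\,.
\]
For $\x\in B_{d,k}$, the right-hand side is $g(\x)$.
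\end{thm}

\begin{proof}
Let $S$ be the support of $\x$. As the witness of $A_j$, take the first
$i\in A_j$ that minimizes $x_i$. Every cell of $T(A_j)$ holds a sum of
non-negative coordinates, at least one of them indexed by $A_j$, so its value
is at least $x_i$. One of the cells $(h_r(i),r)$ holds exactly $x_i$, unless
$h_r(i)\in h_r(S\setminus\{i\})$ for every $r$. By independence
and~\eqref{eq:hash}, this happens with probability at most $(k/m)^t$. A union
bound over the at most $n$ distinct witnesses completes the proof.
\end{proof}

\end{document}
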